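# Blind Sampling and Least Squares Reconstruction of Correlated Stationary Signals near the Minimax Distortion

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how accurately $M$ jointly stationary, bandlimited complex signals can be recovered from $\Omega$ linear samples per second when the sampler does not know their matrix spectral density $S(f)$. For Gaussian ensembles, nonadaptive samplers and long records, the minimax mean squared error over all densities with a given eigenvalue distribution is exactly $D(\Omega)=\theta\Omega$. Here $\theta$ solves $\int\operatorname{tr}S(S+\theta I)^{-1}df=\Omega$, and $\theta=0$ from the Landau rate onward. A bank of $K\ge3$ modulate-and-integrate branches with complex Gaussian chips, followed by a least squares program that does not know $S$, has limiting error at most $D((1-2/K)\Omega)$. A single branch has limiting error at most $10D(\Omega/180)$. Both guarantees hold for every spectral density and need only bounded fourth moments. They contain no logarithms and no coherence parameter.**

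**The main tool is a dimension-free matrix inequality. The expected regularized inverse of a sum of independent complex Wishart matrices, each with $K\ge3$ degrees of freedom and an arbitrary covariance, lies between its deterministic equivalents with $K+3$ and $K-2$ degrees of freedom.**

## I. Introduction

This paper studies the price of not knowing the correlation structure of a signal ensemble when it is sampled. Ahmed and Shamshad [1] showed that $M$ signals of bandwidth $W$, close to fixed linear combinations of $R$ latent signals, can be acquired at roughly $RW$ samples per second and recovered by least squares. Their rate involves logarithms and a coherence parameter, and their error bound grows with the compression ratio. Two questions remain. What is the smallest error that a blind sampler can guarantee at a given rate? Can a fixed number of analog-to-digital converters (ADCs) come close to it?

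We answer both for stationary ensembles observed over long records. The correlation may vary arbitrarily with frequency, so the model includes broadband arrays, convolutive mixtures and multiband signals. We find the exact minimax error of nonadaptive linear sampling at every rate, over Gaussian ensembles with a given eigenvalue distribution. We then show that $K\ge3$ ADCs, fed by modulators with complex Gaussian chips, attain it at the cost of a fraction $2/K$ of the rate. Twenty ADCs thus come within ten percent of the optimal rate, whatever the number of sensors, the bandwidth or the spectrum. One ADC is optimal up to absolute constants in rate and error.

The difficulty is that, for fixed $K$, the sampling matrix is block diagonal with many small blocks, and some of them are always unlucky. Controlling its smallest singular value on a subspace, as in [1], therefore costs a logarithm. We bound the expected inverse directly.

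Sections II–IV describe the signals, the sampler and the decoder. Section V introduces the distortion function, and Section VI states the results. The proofs occupy Sections VII and VIII. Section IX discusses earlier work.

## II. Signal Model

Throughout, Gaussian means circularly symmetric complex Gaussian. The baseband ensemble $X_c(t)\in\mathbb C^M$ is centered and wide-sense stationary, with

$$\mathbb E\,X_c(t+\tau)X_c(t)^*=\int_{-W/2}^{W/2}e^{2\pi\iota f\tau}S(f)\,df .$$

The density $S(f)\succeq0$ is integrable and not almost everywhere zero. Its *Landau rate* is $\int\operatorname{rank}S(f)\,df$. This is at most $RW$ when the ensemble consists of filtered combinations of $R$ latent signals.

Write $x[k]=X_c(k/W)$. The error on a record of length $\ell$ is

$$\mathrm{MSE}_\ell=\frac1\ell\sum_{k=0}^{\ell-1}\mathbb E\|x[k]-\hat x[k]\|^2,$$

where the expectation covers the signal and all randomness in the scheme.

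Let $C_N$ be the covariance of $N$ consecutive vectors $x[k]$. Take $f_0$ uniform on $[-W/2,-W/2+W/N)$, and put $f_j=f_0+jW/N$. The vectors $e_j=N^{-1/2}(e^{2\pi\iota f_jk/W})_{0\le k<N}$ are orthonormal, and splitting the spectral integral gives

$$C_N=\mathbb E_{f_0}C^{(f_0)},\qquad C^{(f_0)}=\sum_{j=0}^{N-1}e_je_j^*\otimes W S(f_j). \tag{1}$$

## III. System in Discrete Form

The sampler has $K$ branches. A branch multiplies each of the $M$ signals by its own chip waveform, adds the products, integrates over $L$ chips, and takes one sample. Chips last $1/W$ seconds, and their amplitudes are independent standard Gaussians, known to the decoder. The net rate is

$$\Omega=KW/L .$$

Averaging over a chip is a known invertible filter on the band. We assume that it is equalized at the input, so that the chip averages are the $x[k]$. Without an equalizer, the results apply to the chip averages themselves, as in [1].

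Divide the record into $n$ frames of $N=JL$ time samples, and stack frame $a$ into $x_a\in\mathbb C^p$, where $p=MN$. Its samples are

$$y_a=\Phi_ax_a. \tag{2}$$

The $\Phi_a$ are independent copies of a block diagonal matrix $\Phi$ with $J$ independent standard Gaussian blocks of size $K\times ML$. We denote by $P_i$ the coordinate projection of $\mathbb C^p$ onto block $i$. Frames are used only by the decoder.

## IV. Recovery Algorithm: Weighted Least Squares

The decoder learns its weights from the samples. Let $\Phi_a^{(1)}$ and $y_a^{(1)}$ be the parts of (2) that belong to the first branch, and set

$$z_a=\Phi_a^{(1)*}y_a^{(1)},\qquad Z_a=z_az_a^*-\sum_{i=1}^J|y_a^{(1)}[i]|^2P_i. \tag{3}$$

Split the frames into two groups by independent fair coins. To decode a group $\mathcal A$, form

$$\hat C=\Big(\frac2n\sum_{a\notin\mathcal A}Z_a\Big)_++\eta I, \tag{4}$$

where $(\cdot)_+$ sets negative eigenvalues to zero. For each $a\in\mathcal A$, solve

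$$\hat x_a=\operatorname*{argmin}_{x:\ \Phi_ax=y_a}\|\hat C^{-1/2}x\|^2=\hat C\Phi_a^*(\Phi_a\hat C\Phi_a^*)^+y_a. \tag{5}$$

We take $N$ to be the largest multiple of $L$ with $N^6\le\ell$, and set $n=\lfloor\ell/N\rfloor$ and $\eta=1/N$. Leftover samples are estimated by zero. None of these choices depends on $S$.

## V. The Distortion Function

The *profile* of $S$ is the law of a uniformly chosen eigenvalue of $S(f)$ at a uniformly chosen frequency. Let $q$ be its nondecreasing quantile function on $(0,1)$. Define

$$\rho(\theta)=\int\operatorname{tr}S(S+\theta I)^{-1}df=MW\int_0^1\frac{q(u)}{q(u)+\theta}\,du,$$

$$D_S(\Omega)=\Omega\,\inf\{\theta>0:\rho(\theta)\le\Omega\}. \tag{6}$$

The function $\rho$ decreases strictly and continuously from the Landau rate to zero. Hence $D_S$ is continuous, depends only on the profile, and vanishes from the Landau rate onward.

A sampler that knows $S$ can keep the strongest spectral components of total bandwidth $r\le MW$. This leaves the power $D_S^\circ(r)=MW\int_0^{1-r/MW}q$. Since $\rho(\theta)\le r+D_S^\circ(r)/\theta$, we have

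$$D_S(\Omega)\le\frac{\Omega}{\Omega-r}\,D^\circ_S(r)\qquad\text{for }r<\Omega. \tag{7}$$

## VI. Sampling Theorem

**Theorem 1.** *Let the ensemble be as in Section II.*

*(a) If $\sup_k\mathbb E\|x[k]\|^4<\infty$, the estimate (5) obeys*

$$\limsup_{\ell\to\infty}\mathrm{MSE}_\ell\le\begin{cases}D_S\big((1-2/K)\Omega\big),&K\ge3,\\[2pt] 10\,D_S(\Omega/180),&K=1.\end{cases}$$

*(b) If the ensemble is Gaussian and $L$ divides $\ell$, every decoder for the sampler of Section III has $\mathrm{MSE}_\ell\ge D_S((1+3/K)\Omega)$.*

*(c) For all $\Omega,\epsilon>0$, there is a finite set of Gaussian ensembles with the profile of $S$ that has the following property. Let a record of any length $\ell$ be sampled by any matrix with at most $\ell\Omega/W$ rows, possibly random but independent of the signal. Then, for some ensemble in the set, every decoder has $\mathrm{MSE}_\ell\ge D_S(\Omega)-\epsilon$.*

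*The decoders in (b) and (c) may be nonlinear and may know the spectral density.*

A *scheme of rate $\Omega$* specifies, for each $\ell$, a sampling matrix as in (c) and a decoder.

**Corollary 1.** *With the supremum taken over Gaussian ensembles having the profile of $S$,*

$$\inf_{\text{schemes of rate }\Omega}\ \sup\ \limsup_{\ell\to\infty}\mathrm{MSE}_\ell=D_S(\Omega).$$

*Proof.* In (c), one ensemble of the finite set is bad for infinitely many $\ell$. For the upper bound, use (a) with $L=\lceil KW/\Omega\rceil$ and let $K\to\infty$. □

For example, let $K\ge3$ and $\Omega'=(1-2/K)\Omega$. Under the moment assumption in (a), filtered mixtures of $R$ signals are recovered with vanishing error once $\Omega'\ge RW$. If the model is only approximate and $\Omega'>RW$, then (7) bounds the limiting error by $\Omega'/(\Omega'-RW)$ times the unmodeled power.

Gaussian chips cannot be replaced by signs. Take $L=1$ and two identical white Gaussian signals. With sign chips, a given time sample cancels in all branches with probability $2^{-K}$, so the error does not vanish.

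Parts (a) and (b) rest on the next theorem. For $p\times p$ matrices $B\succ0$ and $\Sigma_1,\dots,\Sigma_J\succeq0$, write

$$\Sigma(w)=B+\sum_iw_i\Sigma_i,\qquad \kappa_i(w)=w_i\big(1+\operatorname{tr}\Sigma_i\Sigma(w)^{-1}\big).$$

For $\kappa>0$, the equations $\kappa_i(w)=\kappa$ have a unique positive solution, by Lemma 1 below. The *deterministic equivalent* is $G_\kappa=\Sigma(w)^{-1}$ at this solution.

**Theorem 2.** *Let $A=B+\sum_{i=1}^J\sum_{k=1}^Kg_{ik}g_{ik}^*$, where the $g_{ik}\sim\mathcal{CN}(0,\Sigma_i)$ are independent. Then $\mathbb EA^{-1}\succeq G_{K+3}$ for all $K\ge1$, and*

$$\mathbb EA^{-1}\preceq c\,G_\kappa,\qquad (c,\kappa)=\begin{cases}(1,\ K-2),&K\ge3,\\ (10,\ 1/180),&K=1.\end{cases} \tag{8}$$

From now on, $(c,\kappa)$ are as in (8), and $\Omega'=\kappa\Omega/K$. Theorem 2 also applies to the column space measurements in the deterministic model of [1].

**Corollary 2.** *Let $H\in\mathbb C^{M\times W}$ have best rank-$R$ approximation $H_R$, with right singular vectors $V_R$, and put $\mu_0^2=(W/R)\|V_R\|_{2\to\infty}^2$. Let $\Phi$ be $\Omega\times W$ and block diagonal, with independent standard Gaussian $K\times L$ blocks, where $K\ne2$. If $\Omega'>\mu_0^2R$, then $Y=H\Phi^*$ satisfies*

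$$\mathbb E\|H-YY^+H\|_F^2\le\frac{c\,\Omega'}{\Omega'-\mu_0^2R}\|H-H_R\|_F^2 .$$

The corresponding step of [1], for sign chips and a rank-$R$ truncation of $Y$, has a factor $\log^2W$ in the rate and a factor $W/\Omega$ in the error.

## VII. Proof of Theorem 1

In this section we assume Theorem 2.

**Lemma 1.** *If $w,w'$ are positive and $\kappa_i(w')\le\kappa_i(w)$ for all $i$, then $w'\le w$. Each system $\kappa_i(w)=\kappa>0$ has exactly one positive solution.*

*Proof.* Suppose that $\alpha=\min_jw_j/w_j'<1$, with the minimum attained at $i$. Then $\Sigma(w)\succeq\alpha\Sigma(w')$, so

$$\kappa_i(w)\le\alpha w_i'+w_i'\operatorname{tr}\Sigma_i\Sigma(w')^{-1}<\kappa_i(w').$$

This contradiction proves comparison and uniqueness. For existence, apply Brouwer's theorem on $[0,\kappa]^J$ to the map $w_i\mapsto\kappa/(1+\operatorname{tr}\Sigma_i\Sigma(w)^{-1})$. □

### Error with a known covariance

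For $C\succeq0$, define

$$e(C,\Phi)=\min_F\operatorname{tr}(I-F\Phi)C(I-F\Phi)^*,\qquad e(C)=\mathbb E_\Phi\, e(C,\Phi).$$

The minimum is attained at $F=C\Phi^*(\Phi C\Phi^*)^+$. It is nondecreasing and concave in $C$. For a Gaussian input with covariance $C$, it is the least error of any decoder. It is also the limit, as $\sigma\downarrow0$, of

$$\operatorname{tr}\big[C-C\Phi^*(\Phi C\Phi^*+\sigma I)^{-1}\Phi C\big]=\sigma\operatorname{tr}C(\sigma I+C^{1/2}\Phi^*\Phi C^{1/2})^{-1}, \tag{9}$$

which is bounded by $\operatorname{tr}C$.

**Lemma 2.** *Let $\Phi$ be block diagonal as in Section III.*

*(i) If $K\neq2$ and a matrix $T$ satisfies $\max_i\|TP_i\|_F^2\le d<\kappa$, then*

$$e(C)\le\frac{c\kappa}{\kappa-d}\,\mathcal E_T(C),\qquad \mathcal E_T(C):=\operatorname{tr}(I-T)C(I-T)^*.$$

*(ii) If $\theta>0$ and $\operatorname{tr}P_iC(C+\theta I)^{-1}\ge K+3$ for all $i$, then $e(C)\ge\theta(K+3)J$.*

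*Proof.* Apply Theorem 2 to (9), with $B=\sigma I$ and $\Sigma_i=C^{1/2}P_iC^{1/2}$. For positive $w$, put $\theta_i=\sigma/w_i$ and $\Theta=\sum_i\theta_iP_i$. Then

$$E:=\sigma C^{1/2}\Sigma(w)^{-1}C^{1/2}=C-C(C+\Theta)^{-1}C,\qquad \theta_i\kappa_i(w)=\sigma+\operatorname{tr}P_iE .$$

For (i), take $w$ with $\kappa_i(w)=\kappa$. The mean of (9) is at most $c\operatorname{tr}E$. Completing the square in $T$ gives $E\preceq(I-T)C(I-T)^*+T\Theta T^*$. Hence

$$\operatorname{tr}E\le\mathcal E_T(C)+d\sum_i\theta_i=\mathcal E_T(C)+\frac d\kappa(J\sigma+\operatorname{tr}E).$$

Rearrange and let $\sigma\downarrow0$.

For (ii), take $w_i=\sigma/\theta$. Then $E=\theta C(C+\theta I)^{-1}$ and $\kappa_i(w)\ge K+3$. Lemma 1 gives $G_{K+3}\succeq\Sigma(w)^{-1}$, so the mean of (9) is at least $\operatorname{tr}E\ge\theta(K+3)J$. □

Corollary 2 is part (i) with $C=H^*H$, $T=V_RV_R^*$ and $d=L\mu_0^2R/W$.

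### Proof of (a)

Fix $\theta>0$ with $\rho(\theta)\le\Omega'$. Put $t(f)=S(S+\theta I)^{-1}$ and $\rho_2=\int\operatorname{tr}t^2\,df<\rho(\theta)$. Let $T$ be the block Toeplitz section, over one frame, of the filter with response $t$. Then $0\preceq T\preceq I$, and Parseval's identity gives $\|TP_i\|_F^2\le L\rho_2/W$. By Lemma 2,

$$e(C)\le\gamma\,\mathcal E_T(C)\quad\text{for every }C\succeq0,\qquad\gamma=\frac{c\,\Omega'}{\Omega'-\rho_2}. \tag{10}$$

Extend a frame by zero and filter it on the whole line. This shows that $\mathcal E_T(C_N)/N\le\int\operatorname{tr}(I-t)S_N(I-t)\,df$, where $S_N$ is the Fejér mean of $S$. Since $S_N\to S$ in $L^1$,

$$\limsup_{N\to\infty}\frac{\mathcal E_T(C_N)}N\le\theta(\rho(\theta)-\rho_2)\le\theta(\Omega'-\rho_2). \tag{11}$$

We next account for the learned weights. A standard Gaussian vector $g$ satisfies $\mathbb E\,gg^*v=v$ and $\mathbb E|g^*v|^2(gg^*-I)=vv^*$. Working block by block in (3), we obtain

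$$\mathbb E[Z_a\mid x]=x_ax_a^*,\qquad \mathbb E[\|Z_a\|_F^2\mid x]\le c_1\|x_a\|^4,$$

where $c_1$ depends only on $ML$. For a group $\mathcal A$, put

$$C_{\mathcal A}=\frac2n\sum_{a\in\mathcal A}x_ax_a^*,\qquad \delta=\Big\|\frac2n\sum_a\big(1_{a\notin\mathcal A}Z_a-1_{a\in\mathcal A}x_ax_a^*\big)\Big\|_F .$$

Given $x$, the terms of the last sum are independent and centered. The moment assumption gives $\mathbb E\|x_a\|^4=O(N^2)$. As $n\ge N^5$, it follows that

$$\mathbb E(\delta/\eta)^2=O(1/N),\qquad \mathbb E(\operatorname{tr}C_{\mathcal A})^2=O(N^2). \tag{12}$$

Projection onto the positive semidefinite cone is a Frobenius contraction. Therefore

$$C_{\mathcal A}\preceq(1+\delta/\eta)\hat C,\qquad \hat C\preceq C_{\mathcal A}+(\delta+\eta)I.$$

Condition on the signal, the coins, and the chips outside $\mathcal A$. The matrices $\Phi_a$ with $a\in\mathcal A$ still have the law of $\Phi$. The conditional mean of $\frac2n\sum_{a\in\mathcal A}\|x_a-\hat x_a\|^2$ is thus at most

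$$(1+\delta/\eta)\,e(\hat C)\le\gamma(1+\delta/\eta)\big(\mathcal E_T(C_{\mathcal A})+p(\delta+\eta)\big).$$

We have $\mathbb EC_{\mathcal A}=C_N$ and $\mathcal E_T(C_{\mathcal A})\le\operatorname{tr}C_{\mathcal A}$. By (12) and Cauchy–Schwarz, the right side has mean $\gamma\mathcal E_T(C_N)+o(N)$.

Average over the two groups. The leftover samples contribute $O(N/\ell)$ to the error. By (10) and (11), $\limsup\mathrm{MSE}_\ell\le c\,\theta\Omega'$. The infimum over $\theta$ is $cD_S(\Omega')$. □

### Proof of (b)

Take $N=\ell$, and let $\rho(\theta)\ge(1+3/K)\Omega$. The map $C\mapsto C(C+W\theta I)^{-1}$ is operator concave. The entries of each $e_j$ have equal modulus, so (1) gives

$$\operatorname{tr}P_iC_N(C_N+W\theta I)^{-1}\ge L\rho(\theta)/W\ge K+3 .$$

By Lemma 2(ii), $e(C_N)/N\ge\theta(1+3/K)\Omega$. Take the supremum over $\theta$. If there is no such $\theta$, the claimed bound is zero. □

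### Proof of (c)

**Lemma 3.** *Let $\Pi_j$ be orthogonal projections with $\sum_j\Pi_j=I_p$. Let $\lambda_j$ be independent copies of a bounded random variable $\lambda\ge0$. If $\theta,m>0$ and a fixed matrix $\Phi$ satisfy $\operatorname{rank}\Phi\le m\le p\,\mathbb E\frac{\lambda}{\lambda+\theta}$, then*

$$\mathbb E\,e\Big(\sum_j\lambda_j\Pi_j,\Phi\Big)\ge\theta m .$$

*Proof.* Let $C=\sum_j\lambda_j\Pi_j$. On the range of $\Pi_j$, consider

$$\Gamma_j=\Pi_j\Phi^*\big(\sigma I+\Phi(C-\lambda_j\Pi_j)\Phi^*\big)^{-1}\Phi\Pi_j,$$

which is independent of $\lambda_j$. By the Woodbury identity, (9) equals $\sum_j\sum_s\lambda_j/(1+\lambda_js)$, where $s$ runs over the eigenvalues of $\Gamma_j$. In the same way,

$$\sum_j\sum_s\frac{\lambda_js}{1+\lambda_js}=\operatorname{tr}\Phi C\Phi^*(\Phi C\Phi^*+\sigma I)^{-1}\le m .$$

Set $h(s)=\mathbb E\frac{\lambda(1+\beta s)}{1+\lambda s}$, and choose $\beta>0$ so that $h'(1/\theta)=0$. The function

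$$(1+\beta s)^2h'(s)=\mathbb E\Big[\lambda(\beta-\lambda)\Big(\frac{1+\beta s}{1+\lambda s}\Big)^2\Big]$$

is nondecreasing, as one sees separately on $\{\lambda<\beta\}$ and $\{\lambda>\beta\}$. Thus $1/\theta$ minimizes $h$ on $[0,\infty)$. By independence, the mean of (9) is at least

$$p\,h(1/\theta)-\beta m=(\theta+\beta)\,p\,\mathbb E\frac\lambda{\lambda+\theta}-\beta m\ge\theta m .$$

Let $\sigma\downarrow0$. □

We may assume that $D_S(\Omega)>0$. Choose $\theta$ with $\rho(\theta)>\Omega$ and $\theta\Omega\ge D_S(\Omega)-\epsilon/2$. Then choose $\alpha>0$ with $\rho(\theta)-\alpha MW\ge\Omega$.

Divide the band into $b$ equal subbands. Let $U_1,\dots,U_b$ be independent and uniform on $(0,1)$, and put $\lambda_j=q(U_j-\alpha)$, with $q=0$ on $(-\infty,0]$. Then $\mathbb E\frac{\lambda_j}{\lambda_j+\theta}\ge\Omega/(MW)$.

Let $S^\lambda$ equal $\lambda_jI_M$ on subband $j$. For this density, and with $N=\ell$, each $C^{(f_0)}$ in (1) has the form $W\sum_j\lambda_j\Pi_j$. Concavity and Lemma 3, with $m=\ell\Omega/W$, give

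$$\mathbb E\,e(C_\ell(S^\lambda),\Phi)\ge\ell\theta\Omega$$

for every admissible $\Phi$.

It remains to restore the exact profile. Let $\tau(j)$ be the rank of $U_j$ in increasing order. Define $S^\tau=q(u)I_M$, where $u$ runs linearly through $((\tau(j)-1)/b,\ \tau(j)/b)$ on subband $j$. Each of these $b!$ densities has the profile of $S$.

By the Glivenko–Cantelli theorem, with probability tending to one as $b\to\infty$, we have $(\tau(j)-1)/b\ge U_j-\alpha$ for all $j$. On this event, $S^\tau\succeq S^\lambda$. Off it, the error per time sample for $S^\lambda$ is at most $MWq(1-\alpha)$. Hence, for a large $b$ that depends on neither $\ell$ nor $\Phi$,

$$\mathbb E_\tau\, e(C_\ell(S^\tau),\Phi)\ge\ell(\theta\Omega-\epsilon/2).$$

Average over $\Phi$ and select the worst $\tau$. □

## VIII. Proof of Theorem 2

Sums of squared moduli of holomorphic polynomials are plurisubharmonic (psh), and so are their logarithms. We use three facts. In the first two, $\varphi$ is psh with polynomial growth, and $Z,Z'$ are centered Gaussian vectors.

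**(F1)** If $\operatorname{Cov}Z\preceq\operatorname{Cov}Z'$, then $\mathbb E\varphi(Z)\le\mathbb E\varphi(Z')$. To see this, write $Z'$ as $Z$ plus an independent Gaussian, and average over the phase of that summand.

**(F2)** If $\varphi(e^{\iota\alpha}z)=\varphi(z)$ for all real $\alpha$, then $\mathbb E\varphi(Z+sv)$ is nondecreasing in $s\ge0$ for each fixed $v$. Indeed, it is a radial subharmonic function of $s\in\mathbb C$.

**(F3)** Let $Y\succ0$ and $Y\succeq\sum_la_lQ_l$, with $a_l>0$ and $Q_l\succeq0$. If $b=\sum_lQ_lv_l$, then
$$b^*Y^{-1}b\le\sum_lv_l^*Q_lv_l/a_l.$$
This follows from Cauchy–Schwarz applied to $\sum_l(Y^{-1}b)^*Q_lv_l$.

### Reduction to scalar weights

**Lemma 4.** *There is a probability density on $(0,\infty)^J$ of the form*

$$\nu(r)\propto\frac{\Psi(r)}{\det\Sigma(r)}\prod_jr_j^{K-1}e^{-r_j},$$

*with $\Psi$ positive and bounded, such that:*

*(i) $\mathbb EA^{-1}\preceq\mathbb E_\nu\Sigma(r)^{-1}$;*

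*(ii) both $r_i\Psi(r)$ and $\Psi(r)\det\Sigma(r)$ are nondecreasing in $r_i$, for each $i$.*

*Proof.* Let $X=[X_1,\dots,X_J]$, where $X_i$ has columns $g_{ik}$, so that $A=B+XX^*$. By the Cauchy–Binet formula, $\det A$ is psh in $X$. It is also invariant under $X\mapsto e^{\iota\alpha}X$.

Introduce independent standard Gaussian vectors $\xi=(\xi_1,\dots,\xi_J)\in(\mathbb C^K)^J$ and $\zeta\in\mathbb C^p$. Set

$$y=X\xi+B^{1/2}\zeta,\qquad r_i=\|\xi_i\|^2.$$

Given $X$, the vector $y$ is $\mathcal{CN}(0,A)$. Given $\xi$, it is $\mathcal{CN}(0,\Sigma(r))$. Multiply the density of $y$ given $(X,\xi)$ by $\det A$, and integrate over $X$ and $\xi$ in both orders. For each fixed $y$, this gives

$$\mathbb E\,e^{-y^*A^{-1}y}=\mathbb E_\xi\Big[\frac{e^{-y^*\Sigma(r)^{-1}y}}{\det\Sigma(r)}\,\mathbb E[\det A\mid\xi,y]\Big]. \tag{13}$$

Define $\Psi(r)=\mathbb E[\det A\mid\xi,\ y=0]$. It depends only on $r$, because multiplying $X_i$ on the right by a unitary changes neither its law nor $A$. Conditioning reduces a Gaussian covariance, so (F1) gives $\Psi\le\mathbb E\det A$. At $y=0$, identity (13) says that weighting the law of $r$ by $\Psi/\det\Sigma(r)$ yields a probability law. This law is $\nu$.

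Given $(\xi,y)$, the matrix $X$ is a linear function of $y$ plus a centered Gaussian matrix whose law does not depend on $y$. By (F2), $\mathbb E[\det A\mid\xi,y]\ge\Psi(r)$. Thus

$$\mathbb E\,e^{-y^*A^{-1}y}\ge\mathbb E_\nu\, e^{-y^*\Sigma(r)^{-1}y},$$

with equality at $y=0$. Both inverses are bounded by $B^{-1}$, so comparing the quadratic terms at zero proves (i).

For (ii), fix the $r_j$ with $j\ne i$, and take $\xi_i=(\sqrt{r_i},0,\dots,0)$. Put $h=\sqrt{r_i}\,g_{i1}$. Let $X'$ contain all the other columns of $X$, and write $A'(X')=B+X'X'^*$.

The vector $v=y-h$ has covariance $\Sigma_-=\Sigma(r)-r_i\Sigma_i\succ0$, and $(X',v)$ is independent of $h$. Gaussian regression gives $X'=X_0+\mathcal Lv$. Here $\mathcal L$ is complex linear, and $X_0$ is a centered Gaussian matrix independent of $(v,h)$. Neither $\mathcal L$ nor the law of $X_0$ depends on $r_i$.

Given $y=0$, we have $X'=X_0-\mathcal Lh$, and $h$ is centered Gaussian with covariance

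$$H(r_i)=\Sigma_-^{1/2}\,r_i\Gamma(I+r_i\Gamma)^{-1}\,\Sigma_-^{1/2},\qquad\Gamma=\Sigma_-^{-1/2}\Sigma_i\Sigma_-^{-1/2}.$$

The rank-one determinant formula gives $\Psi=\Psi_0+\Psi_1/r_i$, where $\Psi_k=\mathbb E\varphi_k(h)$ under this law, and

$$\varphi_0(h)=\mathbb E_{X_0}\det A'(X_0-\mathcal Lh),\qquad\varphi_1(h)=\mathbb E_{X_0}\,h^*\operatorname{adj}\big(A'(X_0-\mathcal Lh)\big)h .$$

Both functions are psh by Cauchy–Binet. Applying (F2) to $X'\mapsto h^*\operatorname{adj}(A'(X'))h$, with $h$ fixed, shows that $\varphi_1(sh)\ge s^2\varphi_1(h)$ for $s\ge1$.

Now increase $r_i$ to $\tilde r_i$. Diagonalizing $\Gamma$ shows that

$$H(\tilde r_i)\succeq s^2H(r_i),\qquad s^2=\max\Big\{1,\ \frac{\tilde r_i\det\Sigma(r)}{r_i\det\Sigma(\tilde r)}\Big\}.$$

By (F1), $\Psi_0(\tilde r)\ge\Psi_0(r)$ and $\Psi_1(\tilde r)\ge s^2\Psi_1(r)$. Hence $\Psi_0$, $\Psi_1$ and $\Psi_1\det\Sigma(r)/r_i$ are all nondecreasing in $r_i$, which proves (ii). □

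### Upper bound for $K\ge3$

As a function of $r_i$, the density $\nu$ is proportional to $\phi\psi$, where

$$\phi=\frac{r_i^{K-2}e^{-r_i}}{\det\Sigma(r)},\qquad\psi=r_i\Psi.$$

The product vanishes at $0$ and $\infty$, and $\psi$ is nondecreasing. Therefore $\int\phi'\psi\,dr_i\le0$, which gives

$$(K-2)\,\mathbb E_\nu r_i^{-1}\le1+\operatorname{tr}\Sigma_i\,\mathbb E_\nu\Sigma(r)^{-1}. \tag{14}$$

Set $w_i=1/\mathbb E_\nu r_i^{-1}$. Given $b$, put $u=\Sigma(w)^{-1}b$, so that $b=Bu+\sum_i\Sigma_i(w_iu)$. By (F3),

$$b^*\Sigma(r)^{-1}b\le u^*Bu+\sum_i\frac{w_i^2}{r_i}\,u^*\Sigma_iu .$$

Taking expectations gives $\mathbb E_\nu\Sigma(r)^{-1}\preceq\Sigma(w)^{-1}$. Inserting this in (14) yields $\kappa_i(w)\ge K-2$. Lemmas 1 and 4 now give $\mathbb EA^{-1}\preceq\Sigma(w)^{-1}\preceq G_{K-2}$. □

### Upper bound for $K=1$

Here $\mathbb E_\nu r_i^{-1}$ is infinite, so we treat the small weights scale by scale. All probabilities in this subsection refer to $\nu$.

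Let $\kappa_i(w)=\kappa=1/180$. After a congruence, we may assume that $\Sigma(w)=I$. Put $V_i=w_i\Sigma_i$ and $a_i=r_i/w_i$. Then

$$B+\sum_iV_i=I,\qquad w_i+\operatorname{tr}V_i=\kappa,\qquad\Sigma(r)=B+\sum_ia_iV_i .$$

By Lemma 4(ii), $\nu$ is $e^{-r_i}(\det\Sigma(r))^{-2}$ times a nondecreasing function of $r_i$. Let $F\ge0$ be Lipschitz and compactly supported, with $F(0)=0$. Integration by parts gives

$$\mathbb E[F'(a_i)\mid a_j,\,j\ne i]\le\mathbb E\big[F(a_i)\big(w_i+2\operatorname{tr}V_i\Sigma(r)^{-1}\big)\mid a_j,\,j\ne i\big]. \tag{15}$$

Let $s_l=4^{-l}$. Let $\mathcal F_k$ be generated by the indicators $1\{a_i<s_l\}$ for all $i$ and $0\le l\le k$. We claim that

$$\mathbb E[\Sigma(r)^{-1}\mid\mathcal F_k]\preceq10\cdot4^kI\qquad\text{for all }k\ge0. \tag{16}$$

This holds for all large $k$, because $\Sigma(r)\succeq B$. We argue by downward induction, assuming (16) for every index $l>k$.

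Condition on $\mathcal F_k$. Reveal the indicators $1\{a_i<s_l\}$ one at a time, for $l=k+1,k+2,\dots$, and for $i=1,\dots,J$ within each level. Let $\pi$ be the conditional probability that the next indicator equals one.

If $a_i\ge4s_l$ is already known, then $\pi=0$. Otherwise, the past is the intersection of $\{a_i<4s_l\}$ with an event in the other coordinates, and it belongs to $\mathcal F_l$. Apply (15) to the tent function on $[0,4s_l]$ with peak $F(s_l)=1$, and use (16) at level $l$. We obtain

$$\frac{\pi}{s_l}-\frac{1-\pi}{3s_l}\le w_i+\frac{20\operatorname{tr}V_i}{s_l}\le\frac{1}{9s_l}.$$

Thus $\pi\le1/3$ in either case.

Generating the indicators from independent uniform variables, we can dominate them by independent Bernoulli$(1/3)$ variables $\varepsilon_{li}$. Put $Z_l=\sum_i\varepsilon_{li}V_i$. These matrices are independent and satisfy $0\preceq Z_l\preceq I-B$. Since $a_i\ge\sum_{l>k}\frac34s_l\,1\{a_i\ge s_l\}$ and $\sum_{l>k}\frac34s_l\le1$, we have

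$$\Sigma(r)\succeq\sum_{l>k}\tfrac34s_l(I-Z_l).$$

Also, since $\|V_i\|\le\kappa$,

$$\mathbb EZ_l^2=\tfrac19(I-B)^2+\tfrac29\sum_iV_i^2\preceq\beta I,\qquad\beta=\tfrac19+\tfrac29\kappa<0.113 .$$

For a unit vector $b$, define $b_k=b$ and $b_l=Z_lb_{l-1}$. Then $b_l\to0$, so $b=\sum_{l>k}(I-Z_l)b_{l-1}$. Moreover, $\mathbb E\|b_l\|^2\le\beta^{l-k}$. By (F3),

$$\mathbb E[b^*\Sigma(r)^{-1}b\mid\mathcal F_k]\le\frac43\sum_{l>k}4^l\beta^{l-k-1}=\frac{16\cdot4^k}{3(1-4\beta)}<10\cdot4^k .$$

This proves (16). Its case $k=0$, together with Lemma 4(i), gives $\mathbb EA^{-1}\preceq10I=10G_\kappa$. □

### Lower bound

Let $u$ be $\mathcal{CN}(0,A^{-1})$ given $A$, so that $\mathbb Euu^*=\mathbb EA^{-1}$. Put $v_i=\Sigma_i^{1/2}u$ and $t_i=\|v_i\|^2$. The density of $u$ is

$$\mathsf p(u)\propto\mathbb E\big[\det A\;e^{-u^*Au}\big]=e^{-u^*Bu}\,Q(u)\prod_i(1+t_i)^{-K-1},$$

where $Q(u)=\prod_i(1+t_i)\,\mathbb E_u\det A$. Under $\mathbb E_u$, the columns are $g_{ik}=\Sigma_i^{1/2}z_{ik}$, with independent $z_{ik}\sim\mathcal{CN}(0,(I+v_iv_i^*)^{-1})$.

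We first show that $\log Q$ is psh. Expand $\det A$ by Cauchy–Binet. A minor that uses $k_i$ columns from group $i$ is a fixed linear functional of $\omega_1\otimes\dots\otimes\omega_J$, where $\omega_i$ is the wedge product of the corresponding $z_{ik}$. Let $E_i$ denote the map $\omega\mapsto v_i\wedge\omega$. Checking separately on forms divisible by $v_i$ and on forms built from $v_i^\perp$, we find

$$(1+t_i)\,\mathbb E_u\,\omega_i\omega_i^*=k_i!\,(I+E_i^*E_i)=k_i!\,[I\ \ E_i^*]\,[I\ \ E_i^*]^* .$$

The entries of $E_i^*$ are linear in $\bar u$, and the $\omega_i$ are independent. Hence $Q$ is a sum of squared moduli of polynomials in $\bar u$, or equivalently, after conjugation, in $u$. Thus $\log Q$ is psh. Also, $Q\ge\det B>0$.

Let $s=-\partial_{\bar u}\log\mathsf p$ be the score. If a smooth vector field $f$ and its derivatives grow at most polynomially, integration by parts gives $\mathbb Efs^*=\mathcal J_f$, where $\mathcal J_f=\mathbb E\,\partial f/\partial u$. Take $f=s$ and drop the negative semidefinite terms, including the complex Hessian of $-\log Q$. This gives

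$$\mathbb Ess^*\preceq\Sigma(w),\qquad w_i=(K+1)m_i,\quad m_i=\mathbb E(1+t_i)^{-1}.$$

Put $G=\Sigma(w)^{-1}$. Expanding the second moment of $f-\mathcal J_fGs$ yields the Cramér–Rao inequality

$$\mathbb Eff^*\succeq\mathcal J_fG\mathcal J_f^*. \tag{17}$$

The choice $f=u$ gives $\mathbb EA^{-1}\succeq G$.

Next take $f=v_i/(1+t_i)$, and write $Y=\mathbb Eff^*$ and $\Gamma=\Sigma_i^{1/2}G\Sigma_i^{1/2}$. Then $\mathcal J_f=(m_iI-Y)\Sigma_i^{1/2}$ and $m_i\Gamma\preceq I/(K+1)$. Taking traces in (17),

$$\operatorname{tr}Y\ge m_i^2\operatorname{tr}\Gamma-2m_i\operatorname{tr}\Gamma Y\ge m_i^2\operatorname{tr}\Gamma-\frac{2}{K+1}\operatorname{tr}Y .$$

By Jensen's inequality, $\operatorname{tr}Y=m_i-\mathbb E(1+t_i)^{-2}\le m_i(1-m_i)$. It follows that

$$w_i\operatorname{tr}\Gamma\le(K+3)(1-m_i)\le K+3-w_i .$$

Thus $\kappa_i(w)\le K+3$ for all $i$, and Lemma 1 gives $G\succeq G_{K+3}$. □

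## IX. Related Work and Contribution

Blind acquisition of correlated ensembles was developed by Ahmed and Romberg [2], [3], with nuclear norm recovery. Least squares recovery is the subject of [1]. Our branches combine the multiplexer of [2] with the random demodulator of [4]. Those papers give high-probability guarantees on finite records with sign chips, at rates containing logarithms. Theorem 1(a) instead concerns the mean error on long records with Gaussian chips, and we claim no convergence rate uniform in $S$. In that setting it allows frequency-dependent correlation and comes with a matching converse.

When the spectrum is known, the optimal error for a scalar Gaussian process is given in [5], and the rate for exact recovery of a latent source ensemble is studied in [6]. Blind recovery of every deterministic multiband signal requires twice the Landau rate, capped at the Nyquist rate [7]. The closest minimax sampling theorem is that of Chen, Goldsmith and Eldar [8]. It concerns the capacity loss of flat multiband channels, and uses a number of branches proportional to the number of subbands.

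The expression (6) is familiar as the asymptotic error of *dense* random matrices [9], [10], and (7) parallels the Gaussian bound of [11]. Epperly and Webber [12] prove that rotation-invariant matrices are minimax for low-rank approximation by averaging over rotations. Rotations destroy stationarity, so Theorem 1(c) needs a different argument. Our converse is over all densities with a given profile, and is not asserted for the smaller class with a frequency-independent mixing matrix. Block diagonal Gaussian sketches are analyzed in [13], with unspecified constants and block sizes governed by coherence.

The deterministic equivalent $G_\kappa$ is classical; see [14], and [15] for quantitative results with heterogeneous columns. Dimension-free approximations for identically distributed columns appear in [16]. The general comparison of Gaussian matrices with their free models in [17] has additive errors, which involve the regularization or a logarithm of the dimension. To our knowledge, no earlier result compares $\mathbb EA^{-1}$ with $G_\kappa$ in the Loewner order, with absolute constants, uniformly in $B$, the covariances and the number of groups. Theorem 2 does so for complex Gaussian vectors. We have not optimized its constants, and the proof does not cover real Gaussian vectors.

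Several tools are borrowed. Lemma 1 is Yates's argument for interference functions [18]. Estimators like (3) are standard in compressive covariance estimation [19]. The determinant weight in (13) is modeled on the Kac–Rice formula, and the auxiliary vector $u$ comes from the usual Gaussian integral representation of a resolvent. The new steps are the plurisubharmonic comparisons in Section VIII and the multiscale argument for one branch.
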